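# Minimax Limits on Estimating Directed Information from Code Lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mutual information can be estimated from the sizes of three compressed files. We ask whether file sizes also suffice for directed information, if the data may be preprocessed before compression. We consider schemes of subexponential size that see expected code lengths, in the worst case over all sources and all codes with at most $R$ bits of redundancy per block. As the block length $n$ grows, the minimax error *per symbol* lies between $\frac12-\frac1{2^R+1}$ and $R$, and it tends to $R$ for large alphabets. By contrast, the sequential probability assignment induced by a code gives vanishing bias whenever $R=o(n)$. The proof constructs two ensembles of sources, with opposite dominant causal directions, under which every function of the data has the same mean entropy up to an additive constant. We also give lower bounds for stationary ergodic sources that depend on $n$, and for tests that see one sample and a limited number of its code lengths.**

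## I. Introduction

Directed information [1], [2] is the part of the mutual information between two sequences that flows from the first to the second. It describes the capacity of channels with feedback and the value of causal side information [3], and it is widely used to measure influence between time series. See [4] for a recent survey.

Zhao, Permuter, Kim, and Weissman [5] showed that any universal source code yields a consistent estimator of the directed information rate. Jiao et al. [6] added further estimators and convergence rates. These estimators use the sequential probability assignment induced by the code. For a general code, each conditional probability involves a sum over exponentially many code lengths, a difficulty noted in [5].

Mutual information needs no such computation. One compresses $X^n$, $Y^n$ and the pair, and subtracts, much as in [7]. It is natural to look for a similar recipe for directed information, perhaps after shifting, truncating, shuffling or hashing the data. A recipe based on delay vectors is proposed in [8]. Can any such recipe be guaranteed to work, given only that the compressors have small redundancy?

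We show that it requires the redundancy of the *whole block* to be a small fraction of one bit. We allow $2^{2^{o(n)}}$ randomized preprocessors, each with an output of $2^{o(n)}$ bits, and an arbitrary function of the expected code lengths. Suppose each code has redundancy at most $R$ bits.

- The asymptotic minimax error per symbol is of order $\min\{R,1\}$ on each fixed alphabet, and it tends to $R$ as the alphabet grows (Theorem 1). For binary sequences and $R=10$ it exceeds $0.499$, while a constant guess achieves $0.5$.
- With a larger constant $R$, the failure persists for stationary ergodic binary sources whose normalized block entropies are already close to their limits (Theorem 2).
- A test that sees one sample and $M$ realized code lengths cannot detect the causal direction in the worst case when $R\gg\sqrt M\log n$ (Theorem 3).

In these results the difficult sources and codes depend on $n$ and on the scheme. For fixed sliding-window preprocessors whose normalized lengths are combined continuously, a fixed delay is already enough (Section IV-A).

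We know of no earlier lower bound for this problem. The minimax bound of order $n^{-1/2}$ in [6] reflects sampling noise, which plays no role in Theorem 1. Bauwens [9] separated online from ordinary Kolmogorov complexity, but by using noncomputability.

Our method is closest to work on randomly labeled trees. The recursion in Lemma 3, with its monotonicity and homogeneity, is that of Pemantle and Peres [10], who applied it to the probability that a tree contains a path of a given kind. Constant-factor comparisons of such probabilities [11], [12] suggested Lemma 2. We pass to entropy through an integral formula of the type used in [13]. Hiding a difference within a tolerance, or under added noise, is familiar from statistical queries [14] and differential privacy [15].

Notation: Logarithms are to base 2. Both $X_i$ and $Y_i$ take values in an alphabet of size $A\ge2$, and $Z_i=(X_i,Y_i)\in\mathcal Z$. For a probability mass function (pmf) $P$ and a channel $W$, the output pmf is $PW$ and its entropy is $H(PW)$.

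## II. Preliminaries

### A. Directed information

A *source* is a pmf on $\mathcal Z^n$. Its directed information is

$$I(X^n\to Y^n)=H(Y^n)-H(Y^n\|X^n),\tag{1}$$

where

$$H(Y^n\|X^n)=\sum_{i=1}^n\left[H(Z^i)-H(Z^{i-1},X_i)\right].\tag{2}$$

For a stationary process, the rate $\mathrm I(\mathbf X\to\mathbf Y)$ is the limit of $\frac1nI(X^n\to Y^n)$.

### B. Source codes and induced probability assignments

We identify a code for a random variable $V\in\mathcal V$ with a length function $\ell:\mathcal V\to[0,\infty]$ satisfying $\sum_v2^{-\ell(v)}\le1$. As usual, we ignore integer rounding. The *redundancy* of the code is $\mathsf E\ell(V)-H(V)$, which we do not divide by $n$. Every value $c\ge0$ is the redundancy of the *padded code* $\ell(v)=-\log P_V(v)+c$.

A code for $Z^n$ with redundancy at most $R$ induces the pmf $Q\propto2^{-\ell}$, and $D(P\|Q)\le R$. Let $f$ map a pmf of $(X,Y)$ to $H(Y|X)$. The estimator of [5] is $\widehat H_Q=\frac1n\sum_if(Q_{Z_i|Z^{i-1}})$. By [5, eq. (20)], for each $\epsilon>0$ there is a constant $c_\epsilon$, depending only on $\epsilon$ and $A$, such that

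$$\mathsf E\left|\widehat H_Q-\frac1n\sum_{i=1}^nf(P_{Z_i|Z^{i-1}})\right|\le\epsilon+c_\epsilon\sqrt{R/n}.\tag{3}$$

The derivation does not use stationarity, and the same bound applies to a code for $Y^n$. Hence the resulting estimate of $\frac1nI(X^n\to Y^n)$ has vanishing bias when $R=o(n)$, uniformly over sources and codes.

### C. Length-based schemes

**Definition 1** *A length-based scheme consists of channels $W_1,\dots,W_M$ from $\mathcal Z^n$ to finite sets $\mathcal V_1,\dots,\mathcal V_M$, called preprocessors, and a function $\psi:\mathbb R^M\to\mathbb R$. Given a code $\ell_j$ for each output $V_j$, the scheme returns $\psi(L_1,\dots,L_M)$, where $L_j=\mathsf E\ell_j(V_j)$. Its size is $\log M+\max_j\log|\mathcal V_j|$. A sequence of schemes is subexponential if its sizes are at most $2^{o(n)}$.*

Expected lengths are what one would learn by averaging over unlimited independent blocks. If $\psi$ is affine, the output is also the mean of the estimate computed from a single block.

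Some limit on size is necessary. A preprocessor that emits $N$ fair bits when $Z^n=z^n$, and nothing otherwise, reveals $P(z^n)$ to within $(R+1)/N$. A scheme of exponential size can therefore recover the source.

**Definition 2** *Let $e_n(R)$ be the supremum of $|\psi(L_1,\dots,L_M)-\frac1nI(X^n\to Y^n)|$ over all sources and all codes $\ell_j$ with redundancy at most $R$. The minimax error is*

$$e_A^*(R)=\inf\ \limsup_{n\to\infty}e_n(R),\tag{4}$$

*where the infimum is over subexponential sequences of schemes.*

For $\frac1nI(X^n;Y^n)$, the scheme that compresses $X^n$, $Y^n$ and $Z^n$ has error at most $2R/n$.

## III. Estimation of $I(X^n\to Y^n)$ from Code Lengths

We need pairs of sources whose entropies are close after every preprocessor on a given list. We first achieve this on average for *all* preprocessors, and then select realizations.

An *ensemble* is a random pmf $P$ on a finite set $\mathcal U$, with finitely many possible values. For $w:\mathcal U\to[0,\infty)$, let

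$$G_P(w)=1-\mathsf E\exp\Big(-\sum_uP(u)w(u)\Big).$$

For $C\ge1$, write $P\preceq_CP'$ if $\mathsf EP=\mathsf EP'$ and

$$G_P(w)\le C\,G_{P'}(w/C)\quad\text{for all }w\ge0.\tag{5}$$

**Lemma 1** *If $P\preceq_CP'$, then for every channel $W$ with finite output alphabet,*

$$\mathsf EH(PW)\le\mathsf EH(P'W)+\log C.$$

*Proof:* For $x\ge0$,

$$x\ln x=\int_0^\infty\frac{x(1-e^{-\tau})-(1-e^{-\tau x})}{\tau^2}\,d\tau.\tag{6}$$

Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$ for $x>0$.

Fix an output $v$. Put $w=W(v|\cdot)$, $N=PW(v)$ and $N'=P'W(v)$, and let $\mu_v$ be the common mean of $N$ and $N'$. Then

$$\begin{aligned}
\mathsf E[N\ln N]&\overset{(a)}=\int_0^\infty\frac{\mu_v(1-e^{-\tau})-G_P(\tau w)}{\tau^2}\,d\tau\\
&\overset{(b)}\ge\int_0^\infty\frac{\mu_v(1-e^{-\tau})-CG_{P'}(\tau w/C)}{\tau^2}\,d\tau\\
&\overset{(c)}=C\,\mathsf E\left[\frac{N'}C\ln\frac{N'}C\right]\\
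&=\mathsf E[N'\ln N']-\mu_v\ln C,
\end{aligned}$$

where (a) and (c) use (6), and (b) uses (5). Summing over $v$ proves the lemma, since $\sum_v\mu_v=1$. ∎

Our first ensemble, $\mathsf B(\alpha,s)$, is binary, so that $\mathcal Z=\{0,1\}^2$. The first $s$ pairs are independent and uniform. For each history $u\in\mathcal Z^t$ with $s\le t<n$, independently draw a set

$$\mathcal N_u=\{a,\ a\oplus\delta\}.$$

Here $a$ is uniform on $\mathcal Z$. Independently of $a$, the vector $\delta$ is $(1,0)$ with probability $\alpha$ and $(0,1)$ otherwise. The source chooses the pair following $u$ uniformly from $\mathcal N_u$.

Thus, after each such history, one of the two symbols is a fair bit and the other is determined. The parameter $\alpha$ is the probability that the fair bit is the $X$ symbol. The mean pmf is uniform on $\mathcal Z^n$. Since $P(u)$ is independent of $\mathcal N_u$,

$$\mathsf EH(Y^n\|X^n)=s+(n-s)(1-\alpha).\tag{7}$$

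**Lemma 2** *If $\beta\le C\alpha$ and $1-\beta\le C(1-\alpha)$, then $\mathsf B(\alpha,s)\preceq_C\mathsf B(\beta,s)$.*

*Proof:* Call the two ensembles $P$ and $P'$, and fix $w\ge0$. Every reachable history of length $t\ge s$ has probability $\pi_t=2^{-s-t}$. For every $u\in\mathcal Z^t$, define

$$g(u)=1-\mathsf E\exp\Big(-\pi_t\sum_{z^n}P(z^n|u)w(z^n)\Big),$$

where $P(\cdot|u)$ is obtained by running the source from $u$. Define $g'(u)$ in the same way from $P'$ and $w/C$.

We prove $g\le Cg'$ by backward induction on $t$. For $t=n$, this is the inequality $1-e^{-x}\le C(1-e^{-x/C})$.

For $t<n$, the sets attached to the two continuations of $u$ are independent. Hence $g(u)=F_\alpha\big((g(ua))_{a\in\mathcal Z}\big)$, where

$$F_\alpha(y)=1-\mathsf E(1-y_a)(1-y_{a\oplus\delta})=\frac12\sum_{a\in\mathcal Z}y_a-\Gamma_\alpha(y)$$

and $\Gamma_\alpha(y)=\mathsf E[y_ay_{a\oplus\delta}]$. The same recursion holds for $g'$ with $F_\beta$. Set $y_a=g(ua)/C$. Then

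$$g(u)=C\Big(\frac12\sum_ay_a-C\,\Gamma_\alpha(y)\Big)\overset{(a)}\le CF_\beta(y)\overset{(b)}\le Cg'(u),$$

where

- (a) holds because the hypothesis gives $\Gamma_\beta(y)\le C\Gamma_\alpha(y)$,
- (b) holds because $y_a\le g'(ua)$ by induction and $F_\beta$ is nondecreasing on $[0,1]^4$.

Finally, $x\mapsto1-\prod_{u\in\mathcal Z^s}(1-xg(u))$ is concave on $[0,1]$ and vanishes at $0$. Therefore

$$G_P(w)=1-\prod_u(1-g(u))\le C\Big[1-\prod_u\big(1-g(u)/C\big)\Big]\le CG_{P'}(w/C).\qquad∎$$

The factor $C$ is the same at every level of the induction. This is why the entropy difference in Lemma 1 does not grow with $n$.

The exact constant for large alphabets comes from a second ensemble, $\mathsf T(b)$. Let $b_0=1,b_1,\dots,b_{2n}$ be positive integers, each dividing the next. Form the tree in which every vertex at depth $t-1$ has $b_t/b_{t-1}$ children. Give the non-root vertices independent uniform labels from the alphabet. The source outputs the labels

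$$U^{2n}=(X_1,Y_1,\dots,X_n,Y_n)$$

along the path to a uniformly chosen leaf. Again the mean pmf is uniform.

**Lemma 3** *If $C\ge1$ and $b_t\le Cb'_t$ for all $t$, then $\mathsf T(b)\preceq_C\mathsf T(b')$.*

*Proof:* For any positive reals $b_1,\dots,b_{2n}$, set $\Psi_{2n}(u)=e^{-w(u)}$ and

$$\Psi_{t-1}(u)=\Big(\frac1A\sum_a\Psi_t(ua)^{1/b_t}\Big)^{b_t}.$$

Write $\Psi(b,w)=\Psi_0$. In the tree, consider a vertex at depth $t$ whose path carries the labels $u$. By backward induction, the expected product of $e^{-w/b_{2n}}$ over the leaves below it is $\Psi_t(u)^{1/b_t}$. Hence $\Psi(b,w)=1-G_{\mathsf T(b)}(w)$.

The power mean inequality shows that $\Psi(b,w)$ is nonincreasing in each $b_t$. The recursion also gives $\Psi(Cb',w)=\Psi(b',w/C)^C$. Thus

$$1-G_{\mathsf T(b)}(w)\ge\big(1-G_{\mathsf T(b')}(w/C)\big)^C\ge1-CG_{\mathsf T(b')}(w/C).\qquad∎$$

**Lemma 4** *Fix $m$, let $S$ be sufficiently large, and let $S^8\le K\le4S^8$. Suppose that $P=P_1\times\dots\times P_m$, where each $P_i$ is the average of $K$ random pmfs and all $mK$ of these are independent. Given at most $2^S$ channels $W_j$, each with at most $2^S$ outputs, there is a realization $\bar P$ of $P$ with*

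$$|H(\bar PW_j)-\mathsf EH(PW_j)|\le S^{-2}\quad\text{for all }j.$$

*Proof:* Single out one of the $mK$ random pmfs. We can write $PW_j=(1-\frac1K)\nu+\frac1K\nu'$, where the pmf $\nu$ does not depend on it. The usual bounds on the entropy of a mixture give

$$0\le H(PW_j)-\Big(1-\frac1K\Big)H(\nu)\le c,\qquad c=\frac{S+\log K+2}K.$$

So changing that pmf changes $H(PW_j)$ by at most $c$. By McDiarmid's inequality [16], a deviation from the mean larger than $\eta$ has probability at most $2\exp(-2\eta^2/(mKc^2))$. For $\eta=S^{-2}$ and large $S$, this is at most $2e^{-S^2/m}$. A union bound over $j$ completes the proof. ∎

**Theorem 1** *For every $A\ge2$ and $R>0$,*

$$\frac12-\frac1{2^R+1}\le e_A^*(R)\le\min\Big\{R,\ \frac12\log A\Big\}.\tag{8}$$

*Moreover,*

$$\lim_{A\to\infty}e_A^*(R)=R.\tag{9}$$

*Proof: Upper bound.* The constant $\frac12\log A$ has error at most $\frac12\log A$. For the other bound, let $J$ be uniform on $\{1,\dots,n\}$ and independent of the data. Take

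$$V_1=Y^n,\qquad V_2=(J,Z^J),\qquad V_3=(J,Z^{J-1},X_J).$$

By (2), $H(V_2)-H(V_3)=\frac1nH(Y^n\|X^n)$. Hence $\psi=L_1/n-L_2+L_3$ has error at most $R+R/n$.

*Reduction to two ensembles.* Fix a subexponential sequence of schemes. Add to the $n$th list the projections onto $Y^n$, $Z^i$ and $(Z^{i-1},X_i)$, for $1\le i\le n$. Let $S\ge n$ bound the resulting size, with $\log S=o(n)$, and put

$$s=\lceil4\log S\rceil=o(n),\qquad K=4^s.\tag{10}$$

Suppose that $P^+$ and $P^-$ are ensembles, each an average of $K$ independent random pmfs. Suppose also that $P^+\preceq_CP^-$ and $P^-\preceq_CP^+$, for a fixed $C<2^R$. Define

$$L_j=\max\{\mathsf EH(P^+W_j),\ \mathsf EH(P^-W_j)\}+S^{-2}.\tag{11}$$

Choose realizations $\bar P^\pm$ by Lemma 4 with $m=1$. By Lemma 1, for large $n$,

$$0\le L_j-H(\bar P^\pm W_j)\le\log C+2S^{-2}\le R.$$

Both sources therefore have padded codes with redundancy at most $R$ and expected lengths exactly $L_j$. The scheme returns the same value for both, so its error is at least half the difference of their normalized directed informations.

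Their values of $H(Y^n)$ differ by at most $R$. For each source, the sum (2) is within $2nS^{-2}$ of its ensemble mean. Thus

$$e_n(R)\ge\frac1{2n}\Big|\mathsf EH_{P^+}(Y^n\|X^n)-\mathsf EH_{P^-}(Y^n\|X^n)\Big|-o(1).\tag{12}$$

*Lower bound in (8).* Use only two letters of the alphabet. Fix $1<C<2^R$, put $\alpha=C/(C+1)$, and take

$$P^+=\mathsf B(\alpha,s),\qquad P^-=\mathsf B(1-\alpha,s).\tag{13}$$

Conditioning on the first $s$ pairs expresses each as an average of $K$ independent pmfs. Lemma 2 applies in both directions. By (7) and (12),

$$\liminf_{n\to\infty}e_n(R)\ge\frac{2\alpha-1}2=\frac12-\frac1{C+1}.$$

Now let $C$ increase to $2^R$.

*Proof of (9).* Fix integers $p>q\ge1$ with $C=p/q<2^R$, and let $A>p^2$. For $t\ge1$, set

$$b_t^+=K(pq)^{t-1}\cdot\begin{cases}p,&t\text{ odd},\\ q,&t\text{ even}.\end{cases}$$

Define $b^-$ by exchanging $p$ and $q$. In the first tree, the branching number is $q^2$ at each $Y$ symbol and $p^2$ at each $X$ symbol after the first. In the second tree these numbers are exchanged.

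Take $P^\pm=\mathsf T(b^\pm)$. Grouping the children of the root expresses each as an average of $K$ independent pmfs. Since $b_t^+/b_t^-\in\{C,1/C\}$ for $t\ge1$, Lemma 3 applies in both directions.

It remains to evaluate (2). In either tree, $H(U^t)\le\log b_t$. Two independent paths share their vertex at depth $j$ with probability $1/b_j$, and their labels are independent after they separate. Jensen's inequality therefore gives

$$\mathsf EH(U^t)\ge-\log\mathsf E\sum_{u^t}P(u^t)^2\ge-\log\sum_{j=0}^t\frac{A^{j-t}}{b_j}.$$

Put $\rho=p^2/A<1$. We have $b_t/b_j\le p^{2(t-j)}$ for $j\ge1$, and $b_t\le Kp^{2t}$. Hence

$$0\le\log b_t-\mathsf EH(U^t)\le\log\Big(\frac1{1-\rho}+K\rho^t\Big).$$

Since $\log K=o(n)$, we have $K\rho^t\le1/n$ for all but $o(n)$ values of $t$. The terms $H(U^{2i})-H(U^{2i-1})$ that involve the exceptional values lie in $[0,\log A]$.

It follows that $\frac1n\mathsf EH(Y^n\|X^n)$ is within $-\log(1-\rho)+o(1)$ of $2\log q$ under $P^+$, and of $2\log p$ under $P^-$. By (12),

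$$e_A^*(R)\ge\log\frac pq+\log\Big(1-\frac{p^2}A\Big).$$

Let $A\to\infty$, and then let $p/q$ increase to $2^R$. ∎

The answers (11) do not depend on the selected realizations. The lower bounds therefore also hold if each preprocessor is chosen as a function of the earlier expected lengths, subject to the same size limit.

We next turn to stationary ergodic processes. Part (iii) below shows that the failure is not caused by slow convergence of block quantities to their rates.

**Theorem 2** *For each $\gamma\in(0,\frac12)$ there is a constant $R=O(\gamma^{-1}\log\gamma^{-1})$ with the following property. For any subexponential sequence of schemes with $A=2$ and all large $n$, there are two stationary ergodic binary pair processes, depending on $n$, such that:*

*(i) for every $j$, the two values of $H(V_j)$ differ by at most $R$;*

*(ii) $\mathrm I(\mathbf X\to\mathbf Y)\ge1-\gamma$ for the first process, and $\mathrm I(\mathbf X\to\mathbf Y)\le\gamma$ for the second;*

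*(iii) for both processes, each of $H(X^n)$, $H(Y^n)$, $H(Z^n)$ and $H(Y^n\|X^n)$, divided by $n$, is within $\gamma$ of its rate.*

*Proof:* Put $C=2/\gamma$, $r=\lceil5/\gamma\rceil$, $m=r+2$ and $k=\lfloor n/r\rfloor$. Choose $S$ to be the size of the scheme plus $10n$, and define $s$ and $K$ by (10).

For each sign in (13), draw independent sources $P_1,\dots,P_m$ from that ensemble with block length $k$. Concatenate independent frames of length $k$ whose laws cycle through $P_1,\dots,P_m$. Shift the result by an independent phase $\Theta$, uniform on $\{0,\dots,mk-1\}$. This is a uniformly shifted concatenation of i.i.d. blocks of length $mk$, so it is stationary and ergodic.

For large $n$ we have $n\le(r+1)k$, so a window of length $n$ meets at most $m$ frames. Thus $V_j$ is the output of a fixed channel with input law $P_1\times\dots\times P_m$. If all but one of the $P_i$ are held fixed, it is the output of a channel acting on the remaining frame. Change the ensemble of one frame at a time. By Lemmas 1 and 2, the two means of $H(V_j)$ differ by at most $m\log C$.

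Apply Lemma 4 to these channels, together with the $O(mk)$ projections that determine the four quantities of (iii) on each frame. The selected realizations satisfy (i) with $R=m\log C+1$. Each of the four quantities, evaluated on any frame, is within $o(1)$ of its ensemble mean.

Consider one of these quantities, and let $\Lambda\in[0,2k]$ be its ensemble mean on a frame. On a window of any length, conditioning on $\Theta$ changes it by at most $\log(mk)$. For the causally conditional entropy, this follows from

$$\sum_iI(Y_i;\Theta|Z^{i-1},X_i)\le H(\Theta).$$

Given $\Theta$, the quantity is additive over frames, so its rate is $\Lambda/k+o(1)$. In a window of length $n$, incomplete frames cover at most $2k$ pairs, each contributing between $0$ and $2$ bits. The normalized block quantity is therefore within $4/r+o(1)<\gamma$ of the rate. This proves (iii).

By (7) and Lemma 1, the directed information rate of the first process exceeds that of the second by $\frac{C-1}{C+1}-o(1)>1-\gamma$. Both rates lie in $[0,1]$, which proves (ii). ∎

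By (i), the two processes have padded codes with redundancy at most $R$ and equal expected lengths. The scheme then misses the directed information rate of one of them by at least $\frac12-\gamma$. On the same processes, and at the same redundancy, (iii) and (3) show that the estimator of [5] has bias at most $2\gamma+o(1)$.

## IV. Examples

We revisit two of the settings studied numerically in [5].

### A. Presence of shifts

Let $(X_i,\tilde Y_i)$ be i.i.d. pairs with mutual information $I_0>0$, and let $Y_i=\tilde Y_{i-d}$. The directed information rate is $I_0$ for $d\ge0$ and $0$ for $d<0$. Consider a sliding-window preprocessor $\phi(Z_{i-\kappa}^{i+\kappa})$ with values in a finite set $\mathcal B$. Let $h_d$ be the entropy rate of its output.

**Lemma 5** *For $d>2\kappa$, we have $|h_d-h_{-d}|\le2\kappa\log|\mathcal B|/d$.*

*Proof:* Cut the sequence $(X_i,\tilde Y_i)$ into blocks $B_j$ of length $d$. Consider the $d-2\kappa$ outputs whose windows lie inside the $j$th time block. For a fixed function $\Phi$, they equal $\Phi(B_j,B_{j-1})$ under delay $d$ and $\Phi(B_j,B_{j+1})$ under delay $-d$.

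Since the blocks are i.i.d., these two sequences are time reversals of each other in law. They therefore have the same entropy rate. The remaining outputs add between $0$ and $2\kappa\log|\mathcal B|$ bits per block. ∎

Now fix finitely many such preprocessors. Use codes whose normalized lengths converge to the entropy rates, such as Lempel–Ziv codes, and combine the normalized lengths by a fixed continuous function. By Lemma 5 and uniform continuity, the limits of this estimator at delays $d$ and $-d$ differ by $o(1)$ as $d\to\infty$. For every large $d$, its asymptotic error is thus at least $I_0/2-o(1)$ at one of the two delays. The estimator in [8, eq. (5)], with fixed embedding parameters and before its surrogate correction, has this form.

### B. Detection of feedback from one sample

Consider two classes of binary sources.

- In $\mathcal P_\to$, $X^n$ is uniform and each $Y_i$ is a function of $X^{i-1}$. There is no feedback.
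- In $\mathcal P_\leftarrow$, $Y^n$ is uniform and each $X_i$ is a function of $Y^{i-1}$. All dependence comes from feedback.

The value of $f(P_{Z_i|Z^{i-1}})$ is always $0$ in the first class and always $1$ in the second. By (3), comparing $\widehat H_Q$ with $\frac12$ identifies the class with vanishing error probability whenever $R=o(n)$. The next theorem concerns tests that use the realized code lengths instead.

**Theorem 3** *Fix $R>0$ and preprocessors $W_1,\dots,W_M$, with no limit on size. Consider any test between $\mathcal P_\to$ and $\mathcal P_\leftarrow$ that observes $Z^n$, the outputs $V_j$, and the lengths $\ell_j(V_j)$. There are a source in one of the classes and codes with redundancy at most $R$ for which the error probability is at least*

$$\frac12-\frac{\pi\sqrt M\,\log(3n+5)}R.$$

*Proof:* Draw $P$ from $\mathsf B(\alpha,0)$. It lies in $\mathcal P_\to$ if $\alpha=1$, and in $\mathcal P_\leftarrow$ if $\alpha=0$. Then draw $Z^n$ and the outputs. Since $\mathsf EP$ is uniform, the law of $(Z^n,V_1,\dots,V_M)$ does not depend on $\alpha$.

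We first approximate each ideal code length by a function of these observations alone. Fix $W=W_j$ and $V=V_j$. Let $W^{(t)}(v|z^t)$ be the average of $W(v|z^n)$ over all continuations of $z^t$. Define

$$\lambda_t=2^{-t}W^{(t)}(V|Z^t),\qquad\lambda=\max_{0\le t\le n}\lambda_t,\qquad\Delta=\log\frac\lambda{PW(V)}.$$

Since $P(Z^t)=2^{-t}$, we have $\lambda_t\le\sum_{z^t}P(z^t)W^{(t)}(V|z^t)$. Given $P$, the right side is a pmf evaluated at $V$, and $V$ has law $PW$. Hence $\mathsf E[\lambda_t/PW(V)]\le1$, and

$$\mathsf E2^\Delta\le n+1.\tag{14}$$

For the reverse bound, condition on $Z^n$ and $V$. This determines the sets $\mathcal N_u$ along the observed path and leaves the law of the other sets unchanged. The observed path contributes $\lambda_n$ to $PW(V)$.

Let $Z_t'$ be the element of $\mathcal N_{Z^{t-1}}$ other than $Z_t$. The paths that first leave the observed path at step $t$ have total probability $2^{-t}$, and their mean continuation is uniform. Their mean contribution is

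$$2^{-t}W^{(t)}(V|Z^{t-1}Z_t')\le4\cdot2^{-t}W^{(t-1)}(V|Z^{t-1})=2\lambda_{t-1}.$$

Summing over $t$ and dividing by $\lambda$ gives

$$\mathsf E2^{-\Delta}\le2n+1.\tag{15}$$

By (14) and (15), $\mathsf E2^{|\Delta|}\le3n+2$. The function $\log^2(3+x)$ is concave for $x\ge0$, so

$$\mathsf E\Delta^2\le\log^2(3n+5).\tag{16}$$

We now hide $\Delta$ under the padding. Let $\varphi(x)=\sqrt{2/R}\,\sin(\pi x/R)$ on $[0,R]$, and $\varphi=0$ elsewhere. Draw $\xi_1,\dots,\xi_M$ with density $\varphi^2$, independently of each other and of everything else. Use the codes $\ell_j(v)=-\log PW_j(v)+\xi_j$. Restoring the index $j$, we have

$$\ell_j(V_j)=-\log\lambda^{(j)}+\Delta_j+\xi_j.$$

If the terms $\Delta_j$ were deleted, the joint law of all observations would not depend on $\alpha$.

For any real $x$,

$$\|\varphi(\cdot-x)-\varphi\|_2\le|x|\,\|\varphi'\|_2=\pi|x|/R.$$

The squared $L_2$ distance between square roots of densities is subadditive over products, and the distance itself bounds total variation. Given $P$, $Z^n$ and the outputs, deleting the $\Delta_j$ therefore changes the law of the lengths by at most $\frac\pi R(\sum_j\Delta_j^2)^{1/2}$ in total variation.

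By (16) and the triangle inequality, the observations under $\alpha=0$ and $\alpha=1$ are within total variation $2\pi\sqrt M\log(3n+5)/R$. The error probability, averaged over a uniform $\alpha\in\{0,1\}$, the source and the padding, is thus at least the stated bound. Some realization has error at least this average. ∎

For example, at redundancy $R=n/\log n$, the assignment induced by a single code detects the direction reliably. Any test that instead sees the sample and $o(n^2/\log^4n)$ code lengths has worst-case error probability at least $\frac12-o(1)$. This includes tests that compress every prefix of the data.

We do not know whether this conclusion extends to every polynomial number of realized lengths. The exact value of $e_A^*(R)$ for a fixed alphabet is also open.
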